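\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\let\Im\relax \let\Re\relax
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eff}{\mathrm{eff}}

\title{Algebraic and transcendental level densities\\ of the $\gamma$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\gamma$-ensemble is a log-gas with two-body interaction
$|x-y||r(x)-r(y)|^\gamma$. We classify the algebraic and differential nature
of its equilibrium density for every $\gamma>0$ and every confining polynomial
potential. For $r(x)=x^\theta$ with $\theta>1$ and $\gamma\neq1$, the density
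is algebraic only for a countable family with $\theta=2$ and at two exceptional
points, $\theta=3,4$ with $\gamma=2+\sqrt5$, which correspond to the Coxeter
groups $H_3$ and $H_4$. For irrational $\theta$, and for $r(x)=e^x$ or
$\sinh^2\sqrt x$, it satisfies an algebraic differential equation if and only
if $\gamma=1$. For $r(x)=x^\theta$ and potentials with non-negative
coefficients, we also find the density and its hard-edge exponent explicitly.
\end{abstract}

\section{Introduction}

Motivated by three-dimensional disordered conductors, Yadav, Alam, Muttalib
and Wang \cite{YAMW} studied the $\gamma$-ensembles, whose joint probability
density function is
\begin{equation}\label{jpd}
p(\{x_i\})\propto\prod_{i=1}^N e^{-NV(x_i)}
\prod_{i<j}|x_i-x_j|\,|r(x_i)-r(x_j)|^{\gamma}.
\end{equation}
Their main model has $r(x)=x^\theta$ on $[0,\infty)$, and a second one has
$r(x)=e^x$ on $\R$. The conductor itself corresponds to $r(x)=\sinh^2\sqrt x$
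on $[0,\infty)$ \cite{YAMW2}. We allow any $\gamma>0$ and any $\theta>0$
except $\theta=1$, which is an ordinary $\beta$-ensemble. The potential $V$ is
always a non-constant real polynomial with positive leading coefficient, of
even degree when $r(x)=e^x$.

At $\gamma=1$ the first model is the Muttalib--Borodin (MB) ensemble
\cite{Mut,Bor}. Claeys and Romano \cite{CR} found its one-cut level density
from a Riemann--Hilbert (RH) problem, using an elementary Joukowsky
transformation (JT); see also \cite{FLZ}, and \cite{Kui} for rational
$\theta$. The other two interactions have a JT at $\gamma=1$ as well
\cite{CW,WY}. For $\gamma\ne1$, the densities in \cite{YAMW,YAMW2} were
computed numerically, by borrowing the JT of $\gamma=1$ and solving an
integral equation for an effective potential. The only exact results for
$\gamma\neq1$ that we know of concern $\theta=2$ (equivalently $1/2$). There
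the equilibrium problem is that of the $O(n)$ matrix model with
$n=-2\gamma/(1+\gamma)$, which has algebraic solutions when $\arccos(n/2)$ is
a rational multiple of $\pi$ \cite{GK,EZ}.

We ask for which $\gamma$ the ensemble has a closed-form solution of its own.
To make this precise we use a hierarchy that is familiar from lattice walks
and reflected Brownian motion (see e.g.\ \cite{BEFHR}). A function is
\emph{algebraic} if it is algebraic over $\C(x)$. It is \emph{D-finite} if it
solves a nonzero linear differential equation over $\C(x)$, and
\emph{D-algebraic} if it solves $\Pi(x,y,y',\dots,y^{(k)})=0$ for some nonzero
polynomial $\Pi$. We apply these terms to the equilibrium density $\sigma$ on
an open interval where it is positive. The choice of interval does not matter.

\begin{theorem}\label{main}
Let $\gamma>0$ and let $V$ be any polynomial as above.
\begin{enumerate}
\item[(a)] Let $r(x)=x^\theta$ with $\theta=p/q\neq1$ in lowest terms. Then
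$\sigma$ is D-finite, of minimal order $p+q-1$. It is algebraic if and only if
$(\theta,\gamma)$ or $(1/\theta,1/\gamma)$ occurs in the following table.
\[
\begin{array}{c|c|c}
\theta&\gamma&\text{reflection group}\\ \hline
p/q&1&A_{p+q-1}\\
2&\gamma/(1+\gamma)=\cos\pi\eta,\ \ \eta\in\mathbb Q&\text{dihedral}\\
3&2+\sqrt5&H_3\\
4&2+\sqrt5&H_4
\end{array}
\]
In the last two cases $\sigma$ has degree $30$ and $120$ over $\C(x)$.
\item[(b)] Let $r(x)$ be $x^\theta$ with $\theta$ irrational, or $e^x$, or
$\sinh^2\sqrt x$. Then $\sigma$ is never D-finite, and it is D-algebraic if
and only if $\gamma=1$.
\end{enumerate}
\end{theorem}

The answer does not depend on $V$, and no one-cut or regularity condition is
needed. D-algebraic functions include the elementary, elliptic, hypergeometric
and Painlev\'e functions, and they are closed under algebraic operations,
composition and inversion. So in case (b) with $\gamma\ne1$, no JT built from
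such functions can parametrize the density. By contrast, at $\theta=3$,
$\gamma=2+\sqrt5$ and linear $V$, we will find a JT made of Klein's
icosahedral forms. We also solve the model $r(x)=x^\theta$ by an infinite
product when $V$ has non-negative coefficients (Theorem~\ref{explicit}). The
density then diverges like $x^{s-1}$, where $s$ is the least positive root of
$\cot\pi s+\gamma\cot(\pi s/\theta)=0$.

The mechanism is that crossing the support acts on the Cauchy transforms of
$\sigma$ as an elastic collision acts on the velocities of two masses $\gamma$
and $1$. The closest earlier work is by Borot and Eynard \cite{BE} (see also
\cite[Chapter 13]{BGG}). They attached a reflection group to non-local RH
problems built on a finite group of M\"obius maps, and found ADE groups in
Chern--Simons matrix models. For rational $\theta$ our group is an instance of
their construction. We add the classification in $(\theta,\gamma)$, and the
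proof of (b), which uses groups of unbounded rank. Coxeter groups generated by
collisions also occur in few-body physics \cite{Har}, and the finiteness test
by Galois conjugation is in the spirit of \cite{BH}.

In Section~\ref{s:eq} we derive the RH problem, and in Section~\ref{s:eff} we
relate it to the effective potential. Section~\ref{s:grp} studies the
collision group, and Section~\ref{s:den} proves Theorem~\ref{main} for
$r(x)=x^\theta$. The explicit solutions are in Section~\ref{s:hard}, and the
other two interactions are treated in Section~\ref{s:exp}. The Appendix shows
that the support has finitely many components.

\section{The equilibrium problem for arbitrary $\gamma$}\label{s:eq}

The equilibrium measure $d\mu=\sigma\,dx$ is the probability measure
minimizing
\begin{equation}\label{energy}
\frac12\iint\ln\frac1{|x-y|}\,d\mu\,d\mu
+\frac\gamma2\iint\ln\frac1{|r(x)-r(y)|}\,d\mu\,d\mu+\int V\,d\mu .
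\end{equation}
Both logarithmic energies are strictly convex, and $V$ dominates them at
infinity. As in \cite[Chapter 6]{Deift}, the minimizer therefore exists, is
unique and has compact support. A compactly supported probability measure of
finite energy is the minimizer if it satisfies the Euler--Lagrange (EL)
condition
\begin{equation}\label{EL}
\int\bigl(\ln|x-y|+\gamma\ln|r(x)-r(y)|\bigr)d\mu(y)-V(x)\le\ell
\end{equation}
for some constant $\ell$, with equality on its support.

Until Section~\ref{s:exp} we take $r(x)=x^\theta$. Let $b$ be the right
endpoint of the support. Let $\nu$ be the image of $\mu$ under $u=\ln x$, and
let $S\subset(-\infty,\ln b]$ be its support. With
\[
k_\theta(u)=\frac{\theta}{1-e^{-\theta u}},\qquad U(u)=e^uV'(e^u),\qquad
k*\nu(u)=\int k(u-u')\,d\nu(u'),
\]
we define
\begin{equation}\label{AB}
A=k_1*\nu-U,\qquad B=-\gamma\,k_\theta*\nu,\qquad E=A-B,\qquad
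C=\frac{\gamma A+B}{1+\gamma}.
\end{equation}
The difference $k_\theta-k_1$ is bounded and analytic in the strip
$\Sigma=\{|\Im u|<\pi\min(1,1/\theta)\}$, so $C$ is analytic in $\Sigma$.
Subscripts $\pm$ will denote boundary values from above and below. The first
lemma adapts a well-known identity for unitary ensembles \cite{DKM}.

\begin{lemma}\label{square}
The function $Q=E^2$ extends analytically to $\Sigma$. The measure $\nu$ has
the density
\[
\rho(u)=e^u\sigma(e^u)=\frac{\sqrt{\max(-Q(u),0)}}{\pi(1+\gamma)},
\]
and $E_\pm=\mp i\pi(1+\gamma)\rho$ on $S$.
\end{lemma}

\begin{proof}
Write $E=(1+\gamma)G-Y$ with $G=k_1*\nu$ and $Y=U-\gamma(k_\theta-k_1)*\nu$.
Then $Y$ is analytic in $\Sigma$, real on $\R$ and bounded on $S$. The energy
is stationary under $u\mapsto u+\epsilon h(u)$ whenever $h$ and $h'$ are
bounded. This gives
\[
\frac{1+\gamma}2\iint\bigl[k_1(u-u')h(u)+k_1(u'-u)h(u')\bigr]d\nu\,d\nu
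=\int Yh\,d\nu ,
\]
also for complex $h$, by linearity. Take $h(u)=k_1(z-u)$ with
$z\in\Sigma\setminus\R$. The bracket then equals $h(u)h(u')$, so the left side
is $(1+\gamma)G(z)^2/2$. Hence
\[
E(z)^2=Y(z)^2-2(1+\gamma)\int\bigl(Y(z)-Y(u)\bigr)k_1(z-u)\,d\nu(u),
\]
which is analytic in $\Sigma$ and real on $\R$. Thus $E$ and $G$ have
continuous boundary values. Stieltjes inversion gives
$\pi(1+\gamma)\rho=-\Im E_+$, and the claims follow from $E_+^2=Q$ and
$E_-=\overline{E_+}$.
\end{proof}

In particular, on any interval where $\rho>0$, the function $\rho$ is analytic
and continues to a constant multiple of $E$. The Appendix shows that $S$ is a
finite union of intervals, one of which may be a half-line. We collect the
properties of $A$ and $B$.

\paragraph{RH problem for $(A,B)$}
\begin{itemize}
\item $A$ has period $2\pi i$ and is analytic off $S+2\pi i\Z$. $B$ has period
$2\pi i/\theta$ and is analytic off $S+(2\pi i/\theta)\Z$.
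\item The boundary values are continuous, and on $S$ they satisfy
\begin{equation}\label{collision}
\gamma A_++B_+=\gamma A_-+B_-,\qquad A_+-B_+=-(A_--B_-).
\end{equation}
\item Both functions are $O(e^{(\deg V)\Re u})$ as $\Re u\to+\infty$. In any
left half-plane each is $O(1/\delta)$, where $\delta$ is the distance from $u$
to the horizontal lines that carry its cuts.
\end{itemize}

Eq.~\eqref{collision} is the law of an elastic collision between masses
$\gamma$ and $1$ with velocities $A$ and $B$. Solving it gives
\begin{equation}\label{reflect}
A_+=A_--\frac{2}{1+\gamma}E_-,\qquad B_+=B_-+\frac{2\gamma}{1+\gamma}E_- .
\end{equation}

\section{Effective potential}\label{s:eff}

The density is proportional to the relative velocity $E$. The centre-of-mass
velocity $C$ gives the effective potential of \cite{YAMW}, which is the
potential for which $\mu$ satisfies the EL equality of the MB ensemble on its
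support. That is, $xV_\eff'(x)=\Re\,(k_1*\nu+k_\theta*\nu)_+(u)$ for
$u=\ln x\in S$. Since $\Re E_+=0$ on $S$, we obtain
\begin{equation}\label{Veff}
xV_\eff'(x)=U+\Bigl(1-\frac1\gamma\Bigr)C
=\frac{2U}{1+\gamma}+\frac{1-\gamma}{1+\gamma}\,(k_\theta-k_1)*\nu .
\end{equation}
The function $y/(1-e^{-y})$ has positive derivative on $\R$, so
$k_\theta-k_1>0$ on $\R$ when $\theta>1$. Therefore
\[
V_\eff'(x)>\frac{2}{1+\gamma}V'(x)\qquad\text{for }\ \ln x\in S,\quad
\gamma<1<\theta .
\]
In this range an increasing potential has an increasing effective potential.
The minima near the origin found numerically for increasing $V$ in
\cite[Section III]{YAMW2} are thus absent from the exact solution.

\section{The collision group}\label{s:grp}

If $\theta$ is rational, write $\theta=p/q$ in lowest terms. If $\theta$ is
irrational, put $q=1$ and let $p$ be \emph{any} positive integer. The functions
\[
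A_j(u)=A(u+2\pi ij/\theta)\quad(0\le j<p),\qquad
B_l(u)=B(u+2\pi il)\quad(0\le l<q)
\]
are analytic in $\Omega=\{\Re u>\ln b\}$. On the line
$\Im u=-2\pi(j/\theta+l)$, the only ones that have a cut are $A_j$ and $B_l$.
By periodicity these two are $A$ and $B$ evaluated at the same point
$u+2\pi i(j/\theta+l)$, so they jump according to \eqref{reflect}.

Let $\mathbf a_j,\mathbf b_l$ be an orthogonal basis of $\R^{p+q}$ with
$|\mathbf a_j|^2=1$ and $|\mathbf b_l|^2=\gamma$. We extend the inner product
$\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. The roots
$\alpha_{jl}=\mathbf a_j-\mathbf b_l$ span a hyperplane $H$ of dimension
$n=p+q-1$. Let $R_{jl}$ be the orthogonal reflection along $\alpha_{jl}$, and
let $W=W(p,q;\gamma)\subset O(H)$ be the group that these reflections
generate. Finally, let $\Phi$ be the linear map with $\Phi(\mathbf a_j)=A_j$
and $\Phi(\mathbf b_l)=B_l$, viewed as functions on $\Omega$. Note that
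$\Phi(\alpha_{00})=E$.

\begin{lemma}\label{mono}
The group $W$ is irreducible on $H_\C=H\otimes\C$, and $\Phi$ is injective on
$H_\C$. For each $g\in W$, the function $\Phi(g\alpha_{00})$ is the analytic
continuation of $E$ along a closed path in the $u$-plane.
\end{lemma}

\begin{proof}
An invariant subspace either contains a given root or is orthogonal to it. Two
roots that share an index are not orthogonal. So the subspace contains all the
roots or is orthogonal to all of them, which proves irreducibility.

Consider a path that leaves $\Omega$ just above the line
$\Im u=-2\pi(j/\theta+l)$, crosses the cut at a point where the density is
positive, and returns just below the line. We have
$R_{jl}\mathbf a_j=\mathbf a_j-2\alpha_{jl}/(1+\gamma)$ and
$R_{jl}\mathbf b_l=\mathbf b_l+2\gamma\alpha_{jl}/(1+\gamma)$, and $R_{jl}$
fixes the other basis vectors. By \eqref{reflect}, this path continues
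$\Phi(\xi)$ to $\Phi(R_{jl}\xi)$ for every $\xi$. This proves the last claim.
It also shows that $\ker\Phi\cap H_\C$ is invariant. As $E\not\equiv0$, this
subspace is zero.
\end{proof}

Exchanging the two kinds of basis vectors gives
$W(p,q;\gamma)\cong W(q,p;1/\gamma)$, so we may assume $p>q$.

\begin{lemma}\label{finite}
Let $p>q$ and $c=\gamma/(1+\gamma)$. Then $W$ is finite exactly in the
following cases:
\begin{enumerate}
\item[(i)] $\gamma=1$, where $W$ has type $A_{p+q-1}$;
\item[(ii)] $(p,q)=(2,1)$ and $\arccos c\in\pi\mathbb Q$, where $W$ is
dihedral;
\item[(iii)] $p\in\{3,4\}$, $q=1$ and $\gamma=2+\sqrt5$, where $W$ has type
$H_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\gamma=1$ the reflections are transpositions of the basis vectors, and
they generate the symmetric group. In general, the cosine of the angle between
two distinct roots is $c$ if they share the index $l$, and $1-c$ if they share
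the index $j$. This settles $(p,q)=(2,1)$. Now let $p\geq3$ and suppose that
$W$ is finite, so that these angles lie in $\pi\mathbb Q$.

If $q\ge2$, then $2c$ and $2-2c$ are both algebraic integers with all
conjugates in $(-2,2)$. Hence every conjugate of $2c-1$ lies in $(-1,1)$. Its
norm is an integer and so vanishes, which gives $\gamma=1$.

Let $q=1$. In the basis $\alpha_j=\alpha_{j0}$ the generators have entries in
$\Z[2c]$. Replace $c$ by a Galois conjugate $c'$, which is real and nonzero.
We get an isomorphic group, generated by the maps
$\xi\mapsto\xi-2\Gamma'(\xi,\alpha_j)\alpha_j$, where the form $\Gamma'$ has
diagonal entries $1$ and off-diagonal entries $c'$. This finite group
preserves a positive definite form $(\cdot,\cdot)$, and invariance gives
$(\alpha_i,\alpha_j)=c'(\alpha_j,\alpha_j)$ for $i\neq j$. By symmetry all the
$\alpha_j$ have the same length, so $\Gamma'$ is a positive multiple of
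$(\cdot,\cdot)$. Consequently
\begin{equation}\label{conj}
c'>-\frac1{p-1}\ge-\frac12 .
\end{equation}
Write $c=\cos(2\pi k/m)$ with $k$ prime to $m$. Then $m\ge5$, because $0<c<1$.
By \eqref{conj}, no $k'$ prime to $m$ has $k'/m\in[1/3,2/3]$. Take
$k'=(m-1)/2$ for odd $m$, $k'=m/2-1$ for $m\equiv0\pmod4$, and $k'=m/2-2$ for
$m\equiv2\pmod4$. Only $m=6$ and $m=10$ survive. The first gives $\gamma=1$.
The second gives $c=\cos(\pi/5)$, that is, $\gamma=2+\sqrt5$. Its conjugate
$c'=(1-\sqrt5)/4$ satisfies \eqref{conj} exactly when $p\le4$.

Conversely, in case (iii) both conjugate forms are positive definite. The
matrix entries of elements of $W$ are then integers of $\mathbb Q(\sqrt5)$
with both conjugates bounded, so $W$ is finite. It is irreducible of rank $p$
and contains two reflections whose product has order $5$. By the
classification of finite reflection groups \cite{Hum}, it has type $H_p$.
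\end{proof}

\section{Level density}\label{s:den}

We now prove Theorem~\ref{main} for $r(x)=x^\theta$. By Lemma~\ref{square} we
may work with $E$ in place of $\sigma$.

\paragraph{Rational $\theta$.}
Define $v(u)\in H_\C$ by $\langle\xi,v(u)\rangle=\Phi(\xi)(u)$ for $\xi\in H$.
This vector extends analytically off $S+(2\pi i/p)\Z$. Each line
$\Im u\in(2\pi/p)\Z$ is one of the lines of Section~\ref{s:grp}, modulo the
common period $2\pi iq$. So on each cut $v_+=R_{jl}v_-$ for some $j,l$. Since
$1/p\in\Z/\theta+\Z$, the shift $u\mapsto u+2\pi i/p$ permutes the $A_j$ and
permutes the $B_l$. Such permutations normalize $W$. Together with $W$ they
generate a group $\widehat W\subset O(H)$ in which $W$ has finite index.

The Hermitian norm $|v|$ is continuous across the cuts, and $|v|^{1/2}$ is
subharmonic. In a left half-plane it is $O(\delta^{-1/2})$, where $\delta$ is
the distance to the lines. Averaging over unit discs shows that $v$ is bounded
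there. Hence, as a function of $w=x^p=e^{pu}$, the vector $v$ continues along
every path avoiding a finite set. It has monodromy in $\widehat W$, is bounded
at the finite singular points, and grows polynomially at infinity.

The $n$ coordinates of $v$ are linearly independent by Lemma~\ref{mono}.
Monodromy multiplies all $n\times n$ minors of $(v,v',\dots,v^{(n)})$ by the
same sign. The product of two minors is therefore single-valued in $w$. By
Cauchy's estimates it has at most poles, so it is rational. The Wronskian
equation is then a linear differential equation of order $n$ for $E$ over
$\C(x)$. No lower order is possible, because the branches
$\Phi(g\alpha_{00})$ span a space of dimension $n$.

If $W$ is finite, the symmetric functions of the $\Phi(\alpha)$,
$\alpha\in\widehat W\alpha_{00}$, are polynomials in $w$, so $E$ is algebraic.
For $H_3$ and $H_4$, both $W\alpha_{00}$ and $\widehat W\alpha_{00}$ are the
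full root system, of size $30$ or $120$. Distinct roots give distinct
branches, so this size is the degree. If $W$ is infinite, then so is the orbit
$W\alpha_{00}$, since it spans $H$. In that case $E$ has infinitely many
branches and is not algebraic. With Lemma~\ref{finite}, this proves (a).

\paragraph{Irrational $\theta$.}
For every $p$, Lemma~\ref{mono} gives $p$ linearly independent branches of
$E$. So $\sigma$ is not D-finite.

Let $\gamma\ne1$, and suppose that $\sigma$ is D-algebraic. Changing variables
gives
\begin{equation}\label{ADE}
\Pi\bigl(u;E,E',\dots,E^{(k)}\bigr)=0,
\end{equation}
where $\Pi$ is a nonzero polynomial whose coefficients are entire in $u$. Take
$p=2k+5$, so that $\dim H=p$. By Lemmas~\ref{mono} and \ref{finite}, $W$ is
irreducible and infinite. The theorem of Eaton and Perlman \cite{EP} states
that an infinite irreducible subgroup of an orthogonal group that is generated
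by reflections is dense. Every branch $\Phi(g\alpha_{00})$ solves \eqref{ADE}.
By density, so does $\Phi(\xi)$ for every $\xi\in H$ with
$\langle\xi,\xi\rangle=1+\gamma$. The real sphere is Zariski dense in the
complex quadric, so the same holds for all $\xi\in H_\C$ on that quadric.

Choose $u_0\in\Omega$ at which $\Pi(u_0;\cdot)\ne0$ and the Wronskian of a
basis of $\Phi(H)$ does not vanish. The linear map
\[
H_\C\to\C^{k+1},\qquad\xi\mapsto\bigl(\Phi(\xi)^{(i)}(u_0)\bigr)_{0\le i\le k},
\]
is onto. Its kernel has dimension $p-k-1>p/2$, so it contains a vector $\xi_0$
with $\langle\xi_0,\xi_0\rangle\neq0$. Every line $\xi+\C\xi_0$ meets the
quadric. The quadric is therefore mapped onto $\C^{k+1}$, and
$\Pi(u_0;\cdot)$ vanishes identically. This is a contradiction.

Now let $\gamma=1$, so that \eqref{collision} reads $A_\pm=B_\mp$. Slit the
cylinders $\C/2\pi i\Z$ and $\C/(2\pi i/\theta)\Z$ along $S$ and glue them
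crosswise. As $S$ has finitely many components, we obtain a compact Riemann
surface with finitely many punctures. If $S$ contains a half-line, the two
left ends join into one half-cylinder. The function equal to $A$ on the first
sheet and to $B$ on the second is analytic on this surface. It has at most
poles at the right ends, and it is bounded at the left ends by the averaging
argument above. So it is meromorphic on the compact surface, and so is the
differential $du$. Hence $A,A'$ are algebraically dependent, and so are
$B,B'$. The differential field $\C(A,A',B,B')$ has transcendence degree at
most $2$, and $E=A-B$ is D-algebraic. \qed

\section{Results for the hard edge}\label{s:hard}

Let $\lambda_1<\lambda_2<\cdots$ be the distinct elements of
$\{1,2,\dots\}\cup\{\theta,2\theta,\dots\}$, and put $\lambda_0=0$. The function
\[
T(z)=\cot\pi z+\gamma\cot(\pi z/\theta)
\]
decreases from $+\infty$ to $-\infty$ on $(\lambda_{k-1},\lambda_k)$, so it
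has exactly one zero $s_k$ there. By this interlacing, the product
\[
P(z)=\prod_{k\ge1}\frac{1+z/s_k}{1+z/\lambda_k}
\]
converges. We write $\kappa_k=1/P'(-s_k)$.

\begin{theorem}\label{explicit}
Let $r(x)=x^\theta$, $\gamma>0$, and $V(x)=\sum_{j=1}^dt_jx^j$ with all
$t_j\ge0$ and $t_d>0$. Put
\[
M(a)=\frac1{1+\gamma\theta}\sum_{j=1}^d\frac{jt_j}{P(j)}\,a^j .
\]
Then the support of $\mu$ is $[0,b]$, where $M(b)=1$, and
\begin{equation}\label{sol}
\sigma(x)=\sum_{k\ge1}\kappa_kx^{s_k-1}\int_x^ba^{-s_k}\,dM(a),\qquad
\int x^z\,d\mu=\frac1{P(z)}\int_0^ba^z\,dM(a)
\end{equation}
for $0<x<b$ and $\Re z>-s_1$. As $x\to0$, the ratio $\sigma(x)/x^{s_1-1}$ has
a finite positive limit.
\end{theorem}

The proof is a Wiener--Hopf factorization, a method applied at $\gamma=1$ in
\cite{FLZ}. The product is of the kind used for meromorphic L\'evy processes
\cite{KKP}, and the superposition over $a$ follows the idea of \cite{BR}.

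\begin{proof}
Put $m_k=\mathbf 1_{\lambda_k\in\Z}+\gamma\theta\,\mathbf 1_{\lambda_k\in\theta\Z}$.
Then
\begin{equation}\label{WH}
\pi zT(z)=1+\gamma\theta+\sum_{k\geq1}\frac{2m_kz^2}{z^2-\lambda_k^2}
=(1+\gamma\theta)P(z)P(-z).
\end{equation}
For the second equality, factor the partial sums as rational functions of
$z^2$. Their zeros interlace the $\lambda_k^2$ and converge to the $s_k^2$,
and the interlacing justifies the passage to the limit.

By interlacing again, the partial products of $1/P(z)$ and of $P(z)/z$ have
partial fraction expansions with non-negative coefficients. They are thus
Stieltjes functions, and so are their pointwise limits \cite[Chapter 2]{SSV}.
By \eqref{WH}, $|P(iy)|^2$ is of order $y$ as $y\to\infty$, so neither limit
has a constant term:
\[
\frac1{P(z)}=\sum_k\frac{\kappa_k}{z+s_k},\qquad
\frac{P(z)}z=\frac1z+\sum_k\frac{\kappa_k'}{z+\lambda_k},\qquad
\kappa_k,\kappa_k'>0 .
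\]
Hence $d\omega=\sum_k\kappa_ky^{s_k-1}dy$ is a probability measure on $(0,1)$
with $\int y^zd\omega=1/P(z)$. Define
\[
\Psi(x)=\int\bigl(\ln|1-x/y|+\gamma\ln|1-(x/y)^\theta|\bigr)\,d\omega(y).
\]
Recall that $\int_0^\infty\ln|1-x|\,x^{-z-1}dx=(\pi/z)\cot\pi z$ for
$0<\Re z<1$. For $0<\Re z<s_1$, Fubini's theorem and \eqref{WH} give
\begin{equation}\label{Psi}
\int_0^\infty\Psi(x)x^{-z-1}dx=\frac{\pi T(z)}{zP(-z)}
=(1+\gamma\theta)\frac{P(z)}{z^2}.
\end{equation}
Now $P(z)/z^2$ is also the transform of
$\mathbf 1_{x>1}\bigl[\ln x+\sum_k\kappa_k'(1-x^{-\lambda_k})/\lambda_k\bigr]$.
So, almost everywhere, $\Psi=0$ on $(0,1)$ and $\Psi\ge0$ on $(1,\infty)$, and
\eqref{Psi} holds for all $\Re z>0$. Taking $z=1,\dots,d$ yields
\[
\int_0^\infty\Psi(x/a)\,dM(a)=V(x).
\]

Let $\mu$ be the law of $ay$, where $a$ and $y$ are independent, $a$ has law
$dM$ on $[0,b]$, and $y$ has law $\omega$. Up to a finite constant, the
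integral in \eqref{EL} equals $\int_0^b\Psi(x/a)\,dM(a)$. This is $V(x)$ for
$x\le b$ and at most $V(x)$ for $x>b$. So $\mu$ has finite energy and is the
minimizer, and \eqref{sol} follows.

Finally, $x^{1-s_1}\sigma(x)=\int_x^b\chi(x/a)a^{-s_1}dM(a)$, where
$\chi(y)=\sum_k\kappa_ky^{s_k-s_1}$ is increasing and integrable on $(0,1)$.
Note that $s_1<1$. The range $a<2x$ contributes $O(x^{1-s_1})$. The rest tends
to $\kappa_1\int_0^ba^{-s_1}dM(a)$ by dominated convergence.
\end{proof}

In the rest of this section $V(x)=tx$, for which
\begin{equation}\label{linear}
b=\frac{(1+\gamma\theta)P(1)}t,\qquad\int x^zd\mu=\frac{b^z}{(1+z)P(z)} .
\end{equation}

\paragraph{Results for $\theta=2$.}
Here $T(z)=\bigl((1+\gamma)\cos\pi z+\gamma\bigr)/\sin\pi z$. Define
$\eta\in(0,1/2)$ by $\cos\pi\eta=\gamma/(1+\gamma)$. The zeros of $T$ are the
odd integers shifted by $\pm\eta$, so
\[
\frac1{P(z)}=\frac{2^z\cos\frac{\pi\eta}2}{\pi}\,
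\frac{\Gamma(\frac{z+1+\eta}2)\Gamma(\frac{z+1-\eta}2)}{\Gamma(z+1)}
=\frac{2\cos\frac{\pi\eta}2}{\pi}\int_0^\infty\frac{\cosh\eta y}{\cosh^{z+1}y}\,dy .
\]
After an integration by parts, \eqref{linear} becomes
\[
\sigma(x)=\frac{2\cos\frac{\pi\eta}2}{\pi\eta b}
\sinh\Bigl(\eta\arccosh\frac bx\Bigr),\qquad b=\frac{\sqrt{1+2\gamma}}{\eta t}.
\]
This is the form known from the $O(n)$ model. The crossover of the exponent
from $-1/3$ to $-1/2$, estimated numerically in \cite{YAMW}, is the curve
$-\pi^{-1}\arccos(\gamma/(1+\gamma))$.

\paragraph{Results for $\gamma=2+\sqrt5$.}
Let $\varphi=(1+\sqrt5)/2$, so that $(\gamma+1)/(\gamma-1)=\varphi$. For
$0<s<1<\theta$ the equation $T(s)=0$ becomes
\[
\varphi\sin\pi s(1+1/\theta)+\sin\pi s(1-1/\theta)=0 .
\]
It is solved by $s_1=9/10$ for $\theta=3$ and by $s_1=14/15$ for $\theta=4$.
The two exceptional densities therefore diverge like $x^{-1/10}$ and
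$x^{-1/15}$. The first can be written in terms of Klein's polynomials
\[
F_{12}=\zeta(1-11\zeta^5-\zeta^{10}),\qquad
F_{20}=1+228\zeta^5+494\zeta^{10}-228\zeta^{15}+\zeta^{20}.
\]

\begin{proposition}
For $\theta=3$, $\gamma=2+\sqrt5$ and $V(x)=tx$, the density is given by
\[
x=12\,b\,\frac{F_{12}(\zeta)^{5/3}}{F_{20}(\zeta)},\qquad
\sigma(x)=\mathrm{const}\cdot\frac{1-2\varphi\zeta-\zeta^2}{F_{12}(\zeta)^{1/6}},
\qquad0<\zeta\le\zeta_0=\sqrt{\varphi^2+1}-\varphi .
\]
\end{proposition}

\begin{proof}
We use the following facts from \cite{Klein}. The zeros of $F_{12}$, together
with $\infty$, are the vertices of an icosahedron on the Riemann sphere, and
the zeros of $F_{20}$ are its face centres. The quotient map by its rotation
group is $J=F_{20}^3/(1728F_{12}^5)$. It equals $1$ at the edge midpoints, and
$J^{-1}([1,\infty])$ consists of the $60$ half-edges, which the rotations
permute transitively. One half-edge is $[0,\zeta_0]$.

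Here $\widehat W=W$, since $H_3$ is the full symmetry group of its root
system. Let $I_2,I_6,I_{10}$ be its basic invariants, indexed by degree. By
Section~\ref{s:den}, each $I_k(v)$ is a polynomial in $x^3$. We have $v=O(|x|)$
at infinity. Since $\sigma(x)=O(x^{-1/10})$, we also have $v=O(|x|^{9/10})$ as
$x\to0$ along a ray that avoids the cuts. These bounds force
\[
I_2(v)=0,\qquad I_6(v)=c_6x^6,\qquad I_{10}(v)=c_{10}x^9 .
\]
The first equation says that $v=\psi\cdot(1-\zeta^2,\,i(1+\zeta^2),\,2\zeta)$
in orthonormal coordinates. Rotations act on $\zeta$ through stereographic
projection. For real $\xi\neq0$, the quadratic $\langle\xi,v\rangle/\psi$
vanishes at the two points $\pm\xi/|\xi|$ of the sphere.

The restrictions of $I_6$ and $I_{10}$ to the cone $I_2=0$ are nonzero, and
their zeros in $\zeta$ form invariant divisors of degree $12$ and $20$. With
the icosahedron in Klein's position, they are thus multiples of $\psi^6F_{12}$
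and $\psi^{10}F_{20}$. The coordinates of $v$ are linearly independent, so
$\zeta$ is not constant, and hence $c_6c_{10}\ne0$. It follows that
$J(\zeta)=\mathrm{const}\cdot x^{-3}$ and
$\psi=\mathrm{const}\cdot xF_{12}^{-1/6}$.

At $x=b$ we have $E=\langle\alpha_{00},v\rangle=0$. So $\zeta$ is the direction
of a root there, which is an edge midpoint, and $J(\zeta)=(b/x)^3$. As $x$
decreases from $b$ to $0$ on the upper side of the cut, $\zeta$ runs along a
half-edge. After an icosahedral rotation of the coordinates, this half-edge is
$[0,\zeta_0]$. Then $E/\psi$ vanishes at $\zeta_0$ and $-1/\zeta_0$, so it is
a multiple of $1-2\varphi\zeta-\zeta^2$. The formula follows, because $\sigma$
is a multiple of $E_+/x$.
\end{proof}

\section{Exponential interactions}\label{s:exp}

It remains to prove Theorem~\ref{main}(b) for the other two models. For
$r(x)=e^x$ we take $u=x$ and $\nu=\mu$, put $k_0(u)=1/u$, and replace
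\eqref{AB} by
\[
A=k_0*\mu-V',\qquad B=-\gamma\,k_1*\mu .
\]
The difference $k_1-k_0$ is bounded and analytic for $|\Im u|<\pi$, and $k_0$
satisfies the identity for the bracket in Lemma~\ref{square}. That lemma and
\eqref{collision} therefore hold with $(k_0,k_1)$ in place of
$(k_1,k_\theta)$. The support is compact and $Q$ is analytic near it, so it has
finitely many components.

Now $B$ has period $2\pi i$, while $A$ has its only cut on $S$. Take $q=1$,
any $p$, $A_j(u)=A(u+2\pi ij)$ and $\Omega=\{\Re u>\max S\}$. On the line
$\Im u=-2\pi j$ only $A_j$ and $B$ jump. So Lemma~\ref{mono} holds, and the
argument for irrational $\theta$ shows that $\sigma$ is never D-finite and is
not D-algebraic for $\gamma\ne1$. For $\gamma=1$ we glue the plane $\C$ to the
cylinder $\C/2\pi i\Z$ along $S$. At infinity in the plane $A$ and $du$ have
poles, and $B$ is bounded at both ends of the cylinder. As before, $\sigma$ is
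D-algebraic.

For $r(x)=\sinh^2\sqrt x$, let $\tilde\mu$ be the law of $y=\pm2\sqrt x$ with
a fair random sign. We use the identities
\[
\sinh^2\tfrac y2-\sinh^2\tfrac{y'}2=\sinh\tfrac{y-y'}2\,\sinh\tfrac{y+y'}2,
\qquad
2\sinh\tfrac{y-y'}2=e^{-(y+y')/2}(e^y-e^{y'}).
\]
They show that the energy \eqref{energy} of $\mu$ is, up to a constant, twice
the energy of $\tilde\mu$ in the model $r(y)=e^y$ with the polynomial potential
\[
\tilde V(y)=\tfrac12V(y^2/4)+\tfrac12\gamma y .
\]
By the second identity, the latter functional is invariant under $y\mapsto-y$.
Its unique minimizer is thus symmetric, and so equals $\tilde\mu$. Hence
$\sigma(x)=2\tilde\sigma(2\sqrt x)/\sqrt x$. Algebraic changes of variables
preserve D-finiteness and D-algebraicity, so the proof of Theorem~\ref{main}
is complete. \qed

\section{Summary and conclusion}

For polynomial potentials and the three interactions considered here, the
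nature of the level density is decided by a group of elastic collisions with
mass ratio $\gamma$. Equal masses only exchange their velocities, which is why
a JT exists at $\gamma=1$. Unequal masses generate an infinite group, except
for a dihedral family and the two cases $H_3$ and $H_4$. When arbitrarily many
unequal masses take part, as they do for the interaction of a disordered
conductor, the density satisfies no algebraic differential equation.

The explicit solution of Section~\ref{s:hard} uses the fact that a support
$[0,b]$ becomes a half-line in the variable $\ln x$. We have no comparable
formula for general $\theta$ and $\gamma$ when there are two soft edges. Our
results concern only the global density, and local correlations are not
addressed.

\section*{Appendix}

We show that for $r(x)=x^\theta$ the set $S$ has finitely many components.
Their finite endpoints are zeros of $Q$, which is analytic and not identically
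zero. So we only need to exclude an accumulation of gaps at $-\infty$.

With $\lambda_k$ and $m_k$ as in Section~\ref{s:hard}, the kernel
$K=k_1+\gamma k_\theta$ has the expansions
\[
K(u)=-\sum_{k\ge1}m_ke^{\lambda_ku}\quad(\Re u<0),\qquad
K(u)=1+\gamma\theta+\sum_{k\ge1}m_ke^{-\lambda_ku}\quad(\Re u>0).
\]
Write $U=\sum_{k\ge1}U_ke^{\lambda_ku}$, which is a finite sum, and put
\[
K_j(u)=K(u)+\sum_{1\le k\le j}m_ke^{\lambda_ku},\qquad
d_k=U_k+m_k\int e^{-\lambda_ku}\,d\nu(u)\in(-\infty,+\infty].
\]
We have $d_k>0$ for large $k$, so there is a first $j\geq1$ with $d_j\ne0$.

Suppose that $d_j$ is finite, and put $L(u)=e^{-\lambda_ju}K_j(u)$. Then
\[
e^{-\lambda_ju}E(u)+d_j=\int L(u-u')\,e^{-\lambda_ju'}d\nu(u')
-\sum_{k>j}U_ke^{(\lambda_k-\lambda_j)u}.
\]
In $\Sigma$, the product $|\Im u|\,|L(u)|$ is bounded and tends to $0$
uniformly as $\Re u\to-\infty$. By dominated convergence, the right side is
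$o(1)/|\Im u|$ as $\Re u\to-\infty$. The analytic function
$h=e^{-2\lambda_ju}Q-d_j^2$ is therefore $o(1)/|\Im u|^2$. Averaging the
subharmonic function $|h|^{1/4}$ over discs shows that $h\to0$ on the real
axis. So $Q>0$ near $-\infty$, and $S$ is compact.

Suppose instead that $d_j=+\infty$. Then
$E=K_{j-1}*\nu-\sum_{k\ge j}U_ke^{\lambda_ku}$. Fix
$\tau\in(\lambda_{j-1},\lambda_j)$. By the two expansions,
$\tau K_{j-1}-K_{j-1}'$ is positive for $u>0$, and it is at least
$m_j(\lambda_j-\tau)e^{\lambda_ju}$ for $u<0$. For negative $u\notin S$ this
gives
\[
\tau E(u)-E'(u)\ge e^{\lambda_ju}\Bigl(m_j(\lambda_j-\tau)
\int_{u'>u}e^{-\lambda_ju'}d\nu(u')-O(1)\Bigr).
\]
The integral diverges as $u\to-\infty$. Hence there is $u_0$ such that
$e^{-\tau u}E$ is strictly decreasing in every gap contained in
$(-\infty,u_0)$. But $E$ vanishes at both ends of a bounded gap, so there is
no bounded gap in $(-\infty,u_0)$. \qed

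\end{document}
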